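# Minimax Rates and a Computational Barrier for Multi-Mode Outlier Robust Tensor Ring Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (2024) bounded the error of recovering a tensor of low tensor ring (TR) rank from Gaussian noise and outlying fibers in several modes. We determine the optimal error in their model. Consider order $K\ge3$, side $d$, TR rank $r$, entries bounded by $\varphi$, noise level $\sigma$, and $s$ adversarially corrupted fibers. Up to constants depending only on $K$, and throughout the rank range in which the earlier bound is informative, the minimax squared error for the clean tensor is
$$\min\{\varphi^2d^K,\ \sigma^2r^2d+s\varphi^2d+s\sigma\varphi\sqrt d\}.$$
No condition on the size of the outliers is needed. For outliers that do not depend on the noise, we give a polynomial-time estimator that also improves the earlier bound. Its last term has $d^{3/4}$ in place of $\sqrt d$, up to a logarithm. We prove that low-degree polynomial estimators cannot lower the exponent $3/4$ once the outliers occupy three modes.

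## 1 Introduction

Faults in multiway data often destroy whole fibers, such as a scan line, a detector column or the spectrum of a pixel. When all faulty fibers are parallel, an unfolding turns them into outlying columns, and robust matrix theory applies (Agarwal, Negahban, and Wainwright 2012; Klopp, Lounici, and Tsybakov 2017). When they run in several directions, a few of them can touch most columns of every unfolding.

Qiu et al. (2024) addressed this situation with a convex program, outlier robust tensor ring decomposition (ORTRD). For equal sides and ranks, with $D=d^K$, their Theorem 2 gives
$$\|\Delta\mathcal T\|_F^2+\|\Delta\mathcal S\|_F^2\lesssim\sigma^2r^2d^{\lceil K/2\rceil}+s'\big(\sigma^2d+\varphi^2D^2/d+\varrho^2\big).\tag{1}$$
Here $\Delta\mathcal T$ and $\Delta\mathcal S$ are the errors in the clean and outlier tensors, and $\varrho$ is an assumed bound on the latent outlier components. The count $s'$ is the number of fibers of one mode that meet the corruption, and it can be of order $sd$. Their simplified Eq. (7) displays only the terms in $\sigma$.

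The first term of (1) far exceeds the $Kr^2d$ parameters of a tensor ring. The second charges each bad fiber its whole noise energy $\sigma^2d$, as the matrix results also do. Two questions follow.

**Q1:** What is the smallest possible error under multi-mode outliers?

**Q2:** How much of it can be attained efficiently?

Our contributions are as follows.

- We find the minimax rate, without logarithmic factors, both for the loss in (1) and for the clean tensor alone (Theorems 1 and 2). The parameter $\varrho$ disappears, $s'$ becomes $s$, and $d^{\lceil K/2\rceil}$ becomes $d$.
- We give a polynomial-time estimator for which a bad fiber costs $\varphi^2d+\sigma\varphi d^{3/4}\log^{1/4}D$ (Theorem 3).
- We show that the exponent $3/4$ cannot be improved by low-degree polynomials (Theorem 4). The obstruction comes from outliers in different modes hiding one another.

## 2 Notations and Preliminaries

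Tensors lie in $\mathbb R^{d_1\times\cdots\times d_K}$ with $K\ge3$ and $d_k\ge2$. Put $D=\prod_kd_k$ and $d=\max_kd_k$. The constants $c,C$ and those hidden by $\lesssim$ depend only on $K$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

A mode-$k$ fiber is the set of positions obtained by fixing every index except the $k$th. Each position lies in $K$ fibers, and there are at most $KD/2$ fibers. For a set $A$ of fibers, $\mathcal X_A$ keeps the entries covered by $A$ and zeroes the rest, and $\mathcal X_{\bar A}=\mathcal X-\mathcal X_A$. For a set $J$ of modes, $\mathbf X_{\langle J\rangle}$ is the unfolding whose rows are indexed by the modes in $J$.

**Definition 1** (Zhao et al. 2016). A tensor has TR rank at most $[r_1,\dots,r_K]$ if
$$\mathcal X(i_1,\dots,i_K)=\sum_{u_1,\dots,u_K}\prod_{k=1}^K\mathcal G^{(k)}(u_k,i_k,u_{k+1}),\qquad u_{K+1}=u_1,$$
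for cores $\mathcal G^{(k)}\in\mathbb R^{r_k\times d_k\times r_{k+1}}$. The number of parameters is $p=\sum_kr_kd_kr_{k+1}$.

Cutting the ring twice shows that $\operatorname{rank}\mathbf X_{\langle J\rangle}\le r_kr_{l+1}$ for $J=\{k,\dots,l\}$. We also use two published results.

**Lemma 1** (Warren 1968). *If $m\ge p$, then $m$ real polynomials of degree at most $K$ in $p$ variables realize at most $(4eKm/p)^p$ sign patterns in $\{\pm1\}^m$.*

**Lemma 2** (Schramm and Wein 2022, Fact 1.1 and Theorem 2.2). *Let $Y=X+Z$, where $X$ is a bounded random vector and $Z$ is an independent standard Gaussian vector. Let $\xi\in\{\pm1\}$ be a function of $X$. For a multiset $\alpha$ of coordinates, let $\kappa_\alpha$ be the joint cumulant of $\xi$ and $(X_i)_{i\in\alpha}$. Every polynomial $g$ of degree at most $L$ satisfies $\mathbb E(g(Y)-\xi)^2\ge1-\sum_{|\alpha|\le L}\kappa_\alpha^2/\alpha!$.*

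Three standard Gaussian bounds are used throughout.

- **(G1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$.
- **(G2)** $|\chi_n^2-n|\le2\sqrt{nx}+2x$ with probability at least $1-2e^{-x}$.
- **(G3)** For $m\le n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

## 3 Estimation under Multi-mode Outliers

We observe
$$\mathcal Y=\mathcal T^*+\mathcal S^*+\mathcal E,$$
where $\mathcal E$ has i.i.d. $N(0,\sigma^2)$ entries. As in ORTRD, $\sigma>0$ and $\varphi>0$ are known.

**Assumption 1.** $\mathcal T^*$ lies in the set $\mathbb T$ of tensors with TR rank at most $[r_1,\dots,r_K]$ and $\|\cdot\|_\infty\le\varphi$.

**Assumption 2.** $\mathcal S^*=\mathcal S^*_\Omega$ for a set $\Omega$ of at most $s$ fibers, of which $s_k$ have mode $k$.

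The outliers are *fixed* if $\mathcal S^*$ is deterministic. They are *adaptive* if $\mathcal S^*$ and $\Omega$ may be random and depend on $\mathcal E$.

### 3.1 A tournament estimator

For parallel fibers, a correlation can be made robust by clipping each fiber's contribution. Overlapping fibers have no separate contributions, so we use the following substitute.

**Definition 2** (Multi-mode clipped correlation). Let $b=2\varphi\sqrt d$ and $t=128K\sigma b+2b^2$. For $\|\mathcal H\|_\infty\le2\varphi$, set
$$F_{\mathcal H}(\mathcal Z)=\max_A\min_B\big\{\langle\mathcal Z,\mathcal H-\mathcal H_{A\cup B}\rangle-t|A|+t|B|\big\},$$
where $A$ and $B$ range over all sets of fibers.

Let $\delta^2=C(\sigma^2p+ts)$ with $C$ large, and take a maximal $\delta$-separated subset of $\mathbb T$. Order each pair of its points once as $(\mathcal U,\mathcal V)$, and put $\mathcal H=\mathcal V-\mathcal U$. We say that $\mathcal V$ beats $\mathcal U$ if
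$$F_{\mathcal H}(\mathcal Y-\mathcal U)>\tfrac12\big(\mathbb EF_{\mathcal H}(\mathcal E)+\mathbb EF_{\mathcal H}(\mathcal E+\mathcal H)\big).$$
Otherwise $\mathcal U$ beats $\mathcal V$. The *radius* of a point is its largest distance to a point that beats it, or zero if none does. The **tournament estimator** is a point of smallest radius.

### 3.2 A polynomial-time estimator

Draw an independent copy $\mathcal E'$ of the noise and form $\mathcal Y^\pm=\mathcal Y\pm\mathcal E'$. For fixed outliers these are independent, with noise variance $2\sigma^2$. Let $\theta=C(\varphi^2d+\sigma^2\sqrt{d\log D})$ with $C$ large. For a fiber $f$ and a set $A$ of fibers, define
$$z_f(A)=\Big(\sum_{i\in f,\ i\text{ not covered by }A}\big(\mathcal Y^+(i)^2-2\sigma^2\big)-\theta\Big)_+.$$
The **filtered estimator** has three steps.

1. Start with $A=\emptyset$ and zero charge on every fiber. While $\sum_fz_f(A)>8K^2\theta|A|$, raise each charge at speed $z_f(A)$ until some fiber of positive speed has charge 1, and add that fiber to $A$.
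2. Form $\mathcal Z$ from $\mathcal Y^-$ by replacing the entries covered by $A$ with fresh $N(0,2\sigma^2)$ variables.
3. Take $J=\{1,\dots,h\}$ with $h=\lceil K/2\rceil$. Let $n_J=d_1\cdots d_h+d_{h+1}\cdots d_K$ and $\lambda=C\sigma\sqrt{n_J}$. Output
$$\hat{\mathcal T}=\arg\min_{\|\mathcal X\|_\infty\le\varphi}\tfrac12\|\mathcal Z-\mathcal X\|^2+\lambda\|\mathbf X_{\langle J\rangle}\|_*.$$

Step 1 has at most $KD$ rounds and Step 3 is convex. Neither the ranks nor $s$ are needed.

### 3.3 Estimating the outliers

We use the multi-mode group norm of Qiu et al. (2024),
$$\|\mathcal X\|_{\rm mtgs}=\min_{\mathcal X=\sum_k\mathcal X^k}\sum_k\beta_k\|\mathbf X^k_{(k)}\|_{2,1},\qquad\beta_k=2\sigma\big(\sqrt{d_k}+2\sqrt{\log D}\big).$$
Here $\|\mathbf X_{(k)}\|_{2,1}$ is the sum of the norms of the mode-$k$ fibers. Given $\hat{\mathcal T}$, let
$$\hat{\mathcal S}=\arg\min_{\mathcal X}\tfrac12\|\mathcal Y-\hat{\mathcal T}-\mathcal X\|^2+\|\mathcal X\|_{\rm mtgs}.$$

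## 4 Theoretical Recovery Performance

Write $\Delta\mathcal T=\hat{\mathcal T}-\mathcal T^*$ and $\Delta\mathcal S=\hat{\mathcal S}-\mathcal S^*$. We begin with Q1.

**Theorem 1.** *Let the outliers be adaptive. With probability at least $1-C/D$, the tournament estimator satisfies*
$$\|\Delta\mathcal T\|^2\lesssim\min\Big\{\varphi^2D,\ \sigma^2\sum_kr_kd_kr_{k+1}+s\varphi^2d+s\sigma\varphi\sqrt d\Big\},\tag{2}$$
$$\|\Delta\mathcal S\|^2\lesssim\|\Delta\mathcal T\|^2+\sigma^2\sum_ks_k(d_k+\log D).\tag{3}$$

The proof is in Appendix A.1. The next theorem, proved in Appendix A.2, shows that every term is needed.

**Theorem 2.** *Let $d_k=d$, $r_k=r\le d^{\lfloor(K-1)/2\rfloor}$ and $s\le d^{K-1}$. For every estimator, each of the following holds with probability at least $c$ on some instance.*

*(a) With adaptive outliers,*
$$\|\Delta\mathcal T\|^2\ge c\min\{\varphi^2D,\ \sigma^2r^2d+s\varphi^2d+s\sigma\varphi\sqrt d\}.$$

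*(b) With fixed outliers, the same bound holds with $\sqrt{d/\log D}$ in place of $\sqrt d$.*

*(c) With fixed outliers,*
$$\|\Delta\mathcal T\|^2+\|\Delta\mathcal S\|^2\ge c\big(\min\{\varphi^2D,\sigma^2r^2d\}+(\sigma^2+\varphi^2)sd\big).$$

Theorem 1 matches (a) and (c) up to constants. In particular, (c) is the minimax rate for the loss in (1). The rank range includes all $r^2\le d^{\lfloor K/2\rfloor}$, beyond which (1) exceeds the total noise energy.

We now turn to Q2.

**Theorem 3.** *Let the outliers be fixed, and put $\psi=s\sigma\varphi d^{3/4}\log^{1/4}D$.*

*(a) With probability at least $1-C/D$, the filtered estimator satisfies (3) and*
$$\|\Delta\mathcal T\|^2\lesssim\sigma^2r_1r_{h+1}n_J+s\varphi^2d+\psi.$$

*(b) Let $d_k=d$ and $r_k=r$. If $K$ is odd, assume $r^2\le\sqrt{d/\log D}$. With the same probability, a polynomial-time estimator satisfies (3) and*
$$\|\Delta\mathcal T\|^2\lesssim\sigma^2r^2d^{K/2}+s\varphi^2d+\psi.\tag{4}$$

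The proof is in Appendix A.3. In case (b), the loss in (1) is at most $C(\sigma^2r^2d^{K/2}+(\sigma^2+\varphi^2)sd)$. The order $d^{K/2}$ is the conjectured limit of efficient methods even for rank one without outliers (Kunisky, Wein, and Bandeira 2019).

For a comparison, take bounded $r$ and $s=\epsilon d^{K-1}$ with $\epsilon$ a small constant. A relative error $\|\Delta\mathcal T\|^2/(\varphi^2D)$ of order $\epsilon$ is the best possible. The table shows when each bound certifies it, ignoring logarithms.

| Bound | Cost of one bad fiber | Required $\varphi/\sigma$ |
|---|---|---|
| Qiu et al. (2024) | at least $\sigma^2d+\varphi^2D^2/d$ | never certified |
| Matrix bounds (one mode) | $\varphi^2d+\sigma^2d$ | $1$ |
| Theorem 3 | $\varphi^2d+\sigma\varphi d^{3/4}$ | $d^{-1/4}$ |
| Theorem 1 | $\varphi^2d+\sigma\varphi d^{1/2}$ | $d^{-1/2}$ |

Our last result concerns the gap between the final two rows.

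**Theorem 4.** *Fix $K\ge3$, $\epsilon\in(0,1/2)$ and $\eta\in(0,1/4)$. Let $d_k=d\to\infty$ and $\varphi\le\sigma d^{-1/4-\eta}$. There is a prior on $(\mathcal T^*,\mathcal S^*)$, independent of the noise, such that:*

- *$\mathcal T^*$ is the constant tensor $\varphi$ or $-\varphi$;*
- *$\mathcal S^*$ is supported on at most $\epsilon d^{K-1}$ fibers of modes 1, 2 and 3, and $\|\mathcal S^*\|_\infty=O_{K,\epsilon,\eta}(\varphi)$;*
- *every estimator whose entries are polynomials in $\mathcal Y$ of degree at most $d^{\eta/(2K+8)}$ has $\mathbb E\|\Delta\mathcal T\|^2\ge(1-o(1))\varphi^2D$.*

The proof is in Appendix A.4. At $\varphi=\sigma d^{-1/4-\eta}$, such estimators asymptotically do no better than outputting zero, while Theorem 1 gives relative error $O(\epsilon)$. A version of (4) with exponent $3/4-2\eta$ would also give $O(\epsilon)$, so they cannot attain it.

The use of several modes matters. If this constant tensor were corrupted in one mode only, the median of the fiber averages in that mode would reveal its sign whenever $\varphi\gg\sigma d^{-1/2}$.

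## 5 Related Works

The model and the norm $\|\cdot\|_{\rm mtgs}$ are due to Qiu et al. (2024). For column outliers, Agarwal, Negahban, and Wainwright (2012) and Klopp, Lounici, and Tsybakov (2017) obtained near-minimax bounds for the joint loss. d'Orsi et al. (2023) treated rank-one tensors with entrywise corruption by sum-of-squares methods.

Saving a factor $\sqrt d$ over coordinatewise methods is familiar in robust mean estimation from independent samples (Chen, Gao, and Ren 2018). Overlapping corruptions appear in random graphs with corrupted nodes, where Acharya et al. (2022) and Chen et al. (2025) estimate a scalar density optimally up to logarithms.

Several of our tools are borrowed.

- The tournament follows Birgé (1983). Definition 2 is a two-sided relative of the Lipschitz extensions used in graph privacy (Kasiviswanathan et al. 2013).
- Covering bounds for polynomial images, like Lemma 4, are studied by Zhang and Kileel (2023). The proof of (3) uses the subdifferential approach to proximal denoising (Oymak and Hassibi 2016).
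- Step 1 combines filtering (Diakonikolas et al. 2016) with the charging argument for vertex cover (Bar-Yehuda and Even 1981). Estimating subspaces before a convex step follows Zheng and Tomioka (2015).
- Theorem 2(b) parallels lower bounds for mean-shift contamination (Kotekal and Gao 2025). Theorem 4 uses the framework of Schramm and Wein (2022).

## 6 Conclusions and Discussions

We have determined the minimax error of TR recovery under multi-mode outliers and improved the polynomial-time guarantee. The part of a bad fiber's cost that involves the noise scales as $d^{1/2}$ statistically. Our efficient estimator pays $d^{3/4}$, an exponent that low-degree polynomials cannot lower.

**Limitations.** The tournament is not efficient, and it uses the ranks and $s$. Theorem 3 assumes fixed outliers. For fixed outliers and the loss $\|\Delta\mathcal T\|^2$, a factor $\sqrt{\log D}$ remains in one term. Theorem 4 concerns a constant corruption fraction and a restricted class of estimators, so it is evidence of general computational hardness and not a proof of it. We report no experiments.

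## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma 3.** *Let $\|\mathcal H\|_\infty\le2\varphi$ and $F=F_{\mathcal H}$.*

1. *$F$ is $\|\mathcal H\|$-Lipschitz.*
2. *Changing $\mathcal Z$ on $s$ fibers changes $F(\mathcal Z)$ by at most $2ts$.*
3. *$\mathbb EF(\mathcal E+\mathcal H)-\mathbb EF(\mathcal E)\ge\|\mathcal H\|^2/2$.*

*Proof.* Part 1 holds for each affine function in the definition, hence for $F$.

For part 2, let $\mathcal Z$ and $\mathcal Z'$ agree off $\Omega$, and let $A$ be optimal for $\mathcal Z$. For every $B$, the objective at $(\mathcal Z',A\cup\Omega,B)$ is at least the objective at $(\mathcal Z,A,B\cup\Omega)$ minus $2ts$. So $F(\mathcal Z')\ge F(\mathcal Z)-2ts$, and the roles can be exchanged.

For part 3, we first show that
$$G:=\max_\Gamma\big(|\langle\mathcal E,\mathcal H_\Gamma\rangle|-10\sigma b|\Gamma|\big)\quad\text{satisfies}\quad\mathbb EG\le4K\sigma\|\mathcal H\|^2/b,\tag{5}$$
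where $\Gamma$ ranges over all sets of fibers.

Let $\mathbb F_\ell$ be the set of fibers on which $\mathcal H$ has norm greater than $b2^{-\ell}$. Then $\mathbb F_0=\emptyset$ and $|\mathbb F_\ell|\le K4^\ell\|\mathcal H\|^2/b^2$. With $\Gamma_\ell=\Gamma\cap\mathbb F_\ell$,
$$\langle\mathcal E,\mathcal H_\Gamma\rangle=\sum_{\ell\ge1}X_\ell,\qquad X_\ell=\langle\mathcal E,\mathcal H_{\Gamma_\ell}-\mathcal H_{\Gamma_{\ell-1}}\rangle.$$
The variable $X_\ell$ depends on $\Gamma$ only through $\Gamma_\ell$. Its variance is at most $v_\ell^2|\Gamma_\ell|$, where $v_\ell=\sigma b2^{1-\ell}$. Bounding a maximum by a log-sum-exp and applying Jensen's inequality gives
$$\mathbb E\max_{\Gamma_\ell}\Big(\frac{X_\ell}{v_\ell}-(2\ell+1)|\Gamma_\ell|\Big)\le\log\sum_{\Gamma_\ell\subseteq\mathbb F_\ell}e^{-2\ell|\Gamma_\ell|}\le|\mathbb F_\ell|e^{-2\ell}\le\frac{K\|\mathcal H\|^2}{b^2}.$$
Multiply by $v_\ell$ and sum, using $\sum v_\ell=2\sigma b$ and $\sum(2\ell+1)v_\ell=10\sigma b$. This bounds the expected one-sided maximum by $2K\sigma\|\mathcal H\|^2/b$. Both one-sided maxima are nonnegative, so adding them proves (5).

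Now let $\mathcal Z=\mathcal E+v\mathcal H$ with $v\in[0,1]$. Since $10\sigma b+b^2\le t/2$, we have $|\langle\mathcal Z,\mathcal H_\Gamma\rangle|\le G+t|\Gamma|/2$ for every $\Gamma$. Let $P(A,B)$ be the objective minus $\langle\mathcal Z,\mathcal H\rangle$. Then $P(\emptyset,B)\ge-G$ for all $B$. Hence an optimal $A$ and a best response $B$ satisfy
$$-G\le P(A,B)\le P(A,\emptyset)\le G-t|A|/2,$$
so $|A|\le4G/t$. Also $P(A,B)\ge-G-3t|A|/2+t|B|/2$, which gives $|B|\le12G/t$.

The map $v\mapsto F(\mathcal E+v\mathcal H)$ is piecewise linear. Away from finitely many points, its slope is that of an optimal pair:
$$\|\mathcal H\|^2-\|\mathcal H_{A\cup B}\|^2\ge\|\mathcal H\|^2-16b^2G/t.$$
Integrate over $v$, take expectations, and use (5) with $t\ge128K\sigma b$. ∎

**Lemma 4.** *For $j\ge1$, a $\delta$-separated subset of $\mathbb T$ inside a ball of radius $j\delta$ has at most $(164Kj)^{2p}$ points.*

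*Proof.* Let there be $N$ points, and let $\mathcal U$ be the center of the ball. We may assume $\log N\ge p$. Map each point $\mathcal X$ to the vector $((\mathcal X-\mathcal U)/(j\delta),1)$. The images have norm at most $\sqrt2$, and the wedge product of any two has norm at least $1/j$. So their angles are at least $1/(2j)$.

A random hyperplane through the origin therefore separates a given pair with probability at least $1/(7j)$. By a union bound, some $m=\lceil14j\log N\rceil\le15j\log N$ hyperplanes avoid all the images and separate all pairs. Each hyperplane defines a polynomial of degree at most $K$ in the core entries.

With $z=(\log N)/p$, Lemma 1 gives $e^z\le60eKjz$. Since $z\le e^{z/2}$, we get $e^{z/2}\le164Kj$. ∎

**Proof of (2).** Let $\mathcal U_0$ be a net point within $\delta$ of $\mathcal T^*$. Let $\mathcal V$ be a net point with $L=\|\mathcal V-\mathcal U_0\|\ge16\delta$.

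By Lemma 3, replacing $\mathcal Y$ with $\mathcal U_0+\mathcal E$ changes the statistic for this pair by at most $L\delta+2ts<L^2/8$. After the replacement, its mean lies at least $L^2/4$ from the threshold, on the side that favors $\mathcal U_0$. By (G1), $\mathcal V$ can beat $\mathcal U_0$ only on an event that depends on $\mathcal E$ alone and has probability at most $e^{-L^2/(128\sigma^2)}$.

By Lemma 4, the union of these events has probability at most
$$\sum_{j\ge16}\big(164K(j+1)\big)^{2p}e^{-j^2\delta^2/(128\sigma^2)}\le e^{-p}\le1/D.$$
Outside this union, $\mathcal U_0$ has radius at most $16\delta$, and hence so does $\hat{\mathcal T}$. If the two points differ, one beats the other. Thus $\|\Delta\mathcal T\|\le17\delta$. The bound $\|\Delta\mathcal T\|^2\le4\varphi^2D$ is immediate. ∎

**Proof of (3).** This argument applies to any $\hat{\mathcal T}$. Write $\beta_f=\beta_k$ for a mode-$k$ fiber $f$, and $w=\sum_{f\in\Omega}\beta_f^2$. By (G1), with probability at least $1-K/D$, we have $\|\mathcal E_f\|\le\beta_f/2$ for all $f$.

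The dual ball of $\|\cdot\|_{\rm mtgs}$ is $\{\mathcal W:\|\mathcal W_f\|\le\beta_f\text{ for all }f\}$. Choose $\mathcal W$ in it with $\langle\mathcal W,\mathcal S^*\rangle=\|\mathcal S^*\|_{\rm mtgs}$. We may take $\mathcal W=\mathcal W_\Omega$, so that $\|\mathcal W\|^2\le w$. Let $\Omega'$ consist of $\Omega$ and all $f$ with $\|\mathcal W_f\|>\beta_f/2$. Since $\sum_f\|\mathcal W_f\|^2=K\|\mathcal W\|^2$,
$$\sum_{f\in\Omega'}\beta_f^2\le(4K+1)w.$$

The tensor $\mathcal W'=\mathcal W+\mathcal E-\mathcal E_{\Omega'}$ equals $\mathcal W$ on each fiber of $\Omega'$. On every other fiber it has norm at most $\beta_f$. So $\mathcal W'$ is a subgradient at $\mathcal S^*$, and the proximal map sends $\mathcal S^*+\mathcal W'$ to $\mathcal S^*$. That map is nonexpansive, so
$$\|\Delta\mathcal S\|\le\|\mathcal Y-\hat{\mathcal T}-\mathcal S^*-\mathcal W'\|\le\|\Delta\mathcal T\|+\|\mathcal E_{\Omega'}\|+\|\mathcal W\|\le\|\Delta\mathcal T\|+C\sqrt w.\qquad∎$$

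**Remark (latent components).** Qiu et al. also bound the errors of the latent components, which are not identifiable under our assumptions. Suppose their condition holds: $\mathcal S^*=\sum_k\mathcal S^k$, where $\mathcal S^k$ is supported on the mode-$k$ fibers of $\Omega$ and its fibers in all other modes have norm at most $\varrho$.

Under these norm constraints, minimize $\frac12\|\hat{\mathcal S}-\sum_k\mathcal X^k\|^2+\tau\sum_k\|\mathbf X^k_{(k)}\|_{2,1}$ with $\tau=(K-1)\varrho$. Let $\mathcal H^k$ be the errors. Split $\sum_k\|\mathbf H^k_{(k)}\|_{2,1}=a_1+a_2$ into the fibers inside and outside $\Omega$. Optimality and the constraints give, respectively,
$$\Big\|\sum_k\mathcal H^k\Big\|^2\le\|\Delta\mathcal S\|^2+2\tau(a_1-a_2),\qquad\sum_k\|\mathcal H^k\|^2\le\Big\|\sum_k\mathcal H^k\Big\|^2+2\tau(a_1+a_2).$$
Since $a_1^2\le s\sum_k\|\mathcal H^k\|^2$, we obtain $\sum_k\|\mathcal H^k\|^2\lesssim\|\Delta\mathcal S\|^2+\varrho^2s$. Our improvements thus carry over to that loss.

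### A.2 Proof of Theorem 2

**Lemma 5.** *For $\epsilon\in(0,1]$ and an integer $q\ge1$, there is a random variable $x$ with $|x|\le2q/\epsilon$, $\Pr(x=1)\ge1-\epsilon$, and $\mathbb Ex^j=0$ for all odd $j\le q$.*

*Proof.* Put $\Lambda=2q/\epsilon$. Let $g$ be an odd polynomial of degree at most $q$ with $|g|\le1$ on $[-\Lambda,\Lambda]$. Bernstein's inequality gives $|g'|\le q/\sqrt{\Lambda^2-1}\le\epsilon$ on $[0,1]$, so $|g(1)|\le\epsilon$.

By the Hahn–Banach and Riesz theorems, some signed measure on $[-\Lambda,\Lambda]$ of total variation at most $\epsilon$ integrates every such $g$ to $-g(1)$. Reflecting its negative part through the origin gives a positive measure $\nu$ with the same property and mass at most $\epsilon$. Let $x$ have law proportional to $\delta_1+\nu$. ∎

It suffices to prove each term of the lower bounds separately.

**The noise terms.** Let $m=\lfloor(K-1)/2\rfloor$ and take bond indices modulo $r$. Choose 0–1 cores $\mathcal G^{(2)},\dots,\mathcal G^{(K)}$ that enforce $u_{m+2}=0$ and
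$$u_k=u_{k+1}+(i_k-1)d^{k-2}\quad(2\le k\le m+1),$$
$$u_{k+1}=u_k+(i_k-1)d^{k-m-2}\quad(m+2\le k\le K).$$
Then $\mathcal T(i)=\mathcal G^{(1)}(u_1,i_1,u_2)$, where $u_1$ and $u_2$ are the residues of two base-$d$ numbers with at least $m$ digits each. Since $r\le d^m$, this partitions the positions into $r^2d$ blocks of size at least $D/(4r^2d)$. The value on each block is free.

Give the unit-norm block indicators independent random coefficients $\pm\gamma$, where $\gamma^2=\min\{\sigma^2,\varphi^2D/(4r^2d)\}$. The resulting tensors lie in $\mathbb T$. Any estimator gets each sign wrong with probability at least $\Pr(N(0,1)>1)$. So it gets a constant fraction of them wrong with constant probability, and its squared error is then at least $c\min\{\sigma^2r^2d,\varphi^2D\}$.

The same argument, with $\mathcal T^*=0$ and entries $\pm\sigma$ on $s$ parallel fibers, gives $\|\Delta\mathcal S\|^2\ge c\sigma^2sd$.

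**The term $s\varphi^2d$.** Assume $s\ge1$. For any $y\in[1,d^{K-1}]$, there is a box made of $n\in[y/2,y]$ mode-1 fibers: take $n=d^j\lfloor y/d^j\rfloor$, where $d^j\le y<d^{j+1}$. Let $\mathcal B_y$ be $\varphi$ times its indicator. It has rank one and $\|\mathcal B_y\|^2\ge\varphi^2dy/2$.

The instances $(0,0)$ and $(\mathcal B_s,-\mathcal B_s)$ produce the same data. This gives the term and completes (c).

**The last term of (a).** Let $a=\varphi\sqrt d/\sigma$. If $a\ge1/10$, this term is at most $10s\varphi^2d$. Otherwise take $y=\min\{d^{K-1},s/(10a)\}$.

On each fiber of the box, the clean data under $0$ and under $\mathcal B_y$ are within total variation $a$. Couple them fiber by fiber. By Markov's inequality, they differ on at most $s$ fibers with probability at least $0.9$. On that event, adaptive outliers can turn the first data set into the second.

One of the two instances therefore has squared error at least
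$$\|\mathcal B_y\|^2/4\ge c\min\{\varphi^2D,\ s\sigma\varphi\sqrt d\}$$
with probability at least $0.45$.

**The last term of (b).** Put $q=\lceil2\log_2(10D)\rceil$ and $\epsilon=5a\sqrt q$. If $\epsilon\ge1/10$, this term is again $O(s\varphi^2d)$. Otherwise take $y=\min\{d^{K-1},s/(10\epsilon)\}$ and $\mathcal T^*=\pm\mathcal B_y$. Let the outliers multiply each fiber of the box by an independent copy of the variable $x$ from Lemma 5. At most $s$ fibers change, with probability at least $0.9$.

A sufficient statistic for one fiber is $\pm ax+N(0,1)$. Its density relative to $N(0,1)$ is $\sum_ja^j(\mathbb Ex^j)H_j/j!$, where $H_j$ are the Hermite polynomials. Since $(ax)^2\le4q/25$, the two laws are within total variation
$$\Big(\sum_{j>q}\frac{(4q/25)^j}{j!}\Big)^{1/2}\le2^{-q/2}\le\frac1{10D}.$$
The two mixtures are thus within total variation $0.1$. So some admissible deterministic instance has squared error at least $\|\mathcal B_y\|^2\ge c\min\{\varphi^2D,s\sigma\varphi\sqrt{d/q}\}$ with probability at least $0.35$. ∎

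### A.3 Proof of Theorem 3

Let $\mathcal M=\mathcal T^*+\mathcal S^*$, and let $e(A)=\|(\mathcal M_\Omega)_{\bar A}\|^2$ be the energy that remains on the corrupted fibers.

**Lemma 6.** *With probability at least $1-1/D$, Step 1 ends with $|A|\le8Ks$ and $e(A)\lesssim s\theta$.*

*Proof.* Take fiber sets $\Gamma$ and $A$ with $|\Gamma|+|A|=m\ge1$. Let $I$ be the set of positions covered by $\Gamma$ and not by $A$, and put
$$Q_I=\sum_{i\in I}\big(\mathcal Y^+(i)^2-2\sigma^2\big),\qquad M_I=\sum_{i\in I}\mathcal M(i)^2.$$
By (G1) and (G2), with probability at least $1-4e^{-x}$,
$$|Q_I-M_I|\le M_I/2+C\sigma^2\big(\sqrt{mdx}+x\big).$$
There are at most $(KD)^m$ such pairs. Taking $x=m\log(8KD^2)$ makes the bound hold for all pairs and all $m$ with probability at least $1-1/D$.

Positions outside $\Omega$ contribute at most $m\varphi^2d$ to $M_I$, and $\log D\le Kd$. By the choice of $\theta$,
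$$M_I/2-m\theta\le Q_I\le3e(A)/2+m\theta.$$
For each mode, apply the upper bound with $\Gamma$ the fibers of that mode having $z_f(A)>0$. Apply the lower bound with $\Gamma$ the fibers of that mode in $\Omega$. Summing over the modes gives, for every $A$,
$$\sum_fz_f(A)\le\tfrac32Ke(A)+K\theta|A|,\qquad\sum_{f\in\Omega}z_f(A)\ge\tfrac12e(A)-\theta(2s+K|A|).\tag{6}$$

Suppose the loop condition still holds when $|A|=8Ks$. The first inequality in (6) then gives $e(A)>40K^2\theta s$, which is impossible if $s=0$. If $s\ge1$, the same lower bound held in every earlier round, because $e$ is nonincreasing. In each of those rounds, (6) gives
$$\sum_fz_f<2Ke,\qquad\sum_{f\in\Omega}z_f\ge e/4.$$
So $\Omega$ received more than a fraction $1/(8K)$ of the total charge, and that total is at least $8Ks$. But $\Omega$ can hold charge at most $s$, a contradiction.

Hence the loop ends with $|A|\le8Ks$. The stopping rule and the second inequality in (6) then give $e(A)\lesssim s\theta$. ∎

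Condition on $\mathcal Y^+$ and on this event. Then $\mathcal Z=\mathcal T^*+\mathcal R+\mathcal N$, where $\mathcal N$ has i.i.d. $N(0,2\sigma^2)$ entries and $\mathcal R=(\mathcal M_\Omega)_{\bar A}-\mathcal T^*_{A\cup\Omega}$. The tensor $\mathcal R$ has $O(sd)$ nonzero entries. Therefore
$$\|\mathcal R\|^2\lesssim s\theta,\qquad\varphi\|\mathcal R\|_1\lesssim\varphi s\sqrt{d\theta}\lesssim s\varphi^2d+\psi.\tag{7}$$

**Lemma 7.** *Let $\mathcal V=\mathcal T^*+\mathcal R+\sum_{j=1}^l\mathcal N_j$ with $l\le3$. Suppose that in the unfolding $J_j$, $\mathcal N_j$ has spectral norm at most $\lambda$ and $\mathcal T^*$ has rank at most $R$. Then the minimizer of $\frac12\|\mathcal V-\mathcal X\|^2+\lambda\sum_j\|\mathbf X_{\langle J_j\rangle}\|_*$ over $\|\mathcal X\|_\infty\le\varphi$ satisfies $\|\Delta\mathcal T\|^2\lesssim R\lambda^2+\varphi\|\mathcal R\|_1$.*

*Proof.* Let $\mathbf T_j$ and $\mathbf H_j$ be the unfoldings of $\mathcal T^*$ and $\Delta\mathcal T$. First-order optimality gives
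$$\|\Delta\mathcal T\|^2\le2\varphi\|\mathcal R\|_1+\lambda\sum_j\big(\|\mathbf H_j\|_*+\|\mathbf T_j\|_*-\|\mathbf T_j+\mathbf H_j\|_*\big).$$
Write $\mathbf H_j=\mathbf H'+\mathbf H''$, where $\mathbf H''$ is the compression of $\mathbf H_j$ to the orthogonal complements of the column and row spaces of $\mathbf T_j$. Then $\operatorname{rank}\mathbf H'\le2R$ and $\|\mathbf T_j+\mathbf H''\|_*=\|\mathbf T_j\|_*+\|\mathbf H''\|_*$. Each bracket is thus at most $2\|\mathbf H'\|_*\le2\sqrt{2R}\,\|\Delta\mathcal T\|$, and the claim follows. ∎

Lemma 7 with $l=1$, together with (G3) and (7), proves (a). It also proves (b) for even $K$.

**Odd order.** Let $K=2m+1$, and take $J_1=\{1,\dots,m\}$, $J_2=\{m+1,\dots,2m\}$ and $J_3=\{K\}$. By adding and subtracting fresh noise, split $\mathcal Z$ into independent copies $\mathcal Z'$ and $\mathcal Z''$. They have mean $\mathcal L=\mathcal T^*+\mathcal R$ and noise variance $4\sigma^2$.

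In the unfolding $J_j$, write $\mathbf Z'=\mathbf L+\mathbf N$. This is an $n_1\times n_2$ matrix with $d\le n_1\le\sqrt D$. Let $\mathbf G=\mathbf Z'\mathbf Z'^\top-4\sigma^2n_2\mathbf I$, and let $\Pi$ project onto the row space of $\mathbf L$. For a unit vector $v$,
$$2|v^\top\mathbf L\mathbf N^\top v|\le\tfrac12\|\mathbf L^\top v\|^2+2\|\mathbf N\Pi\|_{\rm op}^2.$$
Apply (G3) to $\mathbf N$ and to $\mathbf N\Pi$, noting that $\operatorname{rank}\Pi\le n_1$. With $\lambda_0^2=C\sigma^2\sqrt D$ and probability at least $1-C/D$,
$$\tfrac12\mathbf L\mathbf L^\top-\lambda_0^2\mathbf I\preceq\mathbf G\preceq\tfrac32\mathbf L\mathbf L^\top+\lambda_0^2\mathbf I.$$

Let $P_j$ project onto the eigenvectors of $\mathbf G$ with eigenvalue above $2\lambda_0^2$, and let $\rho_j$ be its rank. Then $\|(I-P_j)\mathbf L\|_{\rm op}^2\le6\lambda_0^2$. Moreover, $\mathbf L$ has at least $\rho_j$ squared singular values above $2\lambda_0^2/3$. Weyl's inequality and (7) give
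$$\rho_j\le r^2+\frac{3\|\mathcal R\|^2}{2\lambda_0^2}\lesssim r^2+\rho'+\rho'',\qquad\rho'=\frac{s\varphi^2d}{\sigma^2\sqrt D},\qquad\rho''=s\sqrt{\frac{d\log D}{D}}.$$

Let $P_j$ act on the modes $J_j$, and set $\mathcal V=P_1P_2P_3\mathcal Z''$. Then
$$\mathcal V-\mathcal L=P_1P_2P_3(\mathcal Z''-\mathcal L)-(I-P_1)\mathcal L-P_1(I-P_2)\mathcal L-P_1P_2(I-P_3)\mathcal L.$$
In the unfolding $J_1$, the first term is isometric to a $\rho_1\times\rho_2\rho_3$ Gaussian matrix, and $\rho_1\le\sqrt D$. The other three terms have spectral norm at most $\sqrt6\lambda_0$ in the unfoldings $J_1$, $J_2$ and $J_3$, respectively.

We use the estimator of Lemma 7 with the computable choice $\lambda^2=C\sigma^2(\sqrt D+\rho_2\rho_3)$. Since $\rho_3\le d$, we have $\rho_2\rho_3\lesssim d(r^2+\rho')+\rho''^2$. The rank condition implies $r^2d\le\sqrt D$, so
$$\sigma^2r^2d(r^2+\rho')\le\sigma^2r^2\sqrt D+s\varphi^2d.$$
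It also implies $\sigma^2r^2\rho''^2\le\psi^2/(\varphi^2D)$. If $\psi\le\varphi^2D$, this is at most $\psi$, and (4) follows. Otherwise (4) holds because $\|\Delta\mathcal T\|^2\le4\varphi^2D$. ∎

### A.4 Proof of Theorem 4

**The prior.** Let $q=\lceil(K+1)/\eta\rceil$. Give each fiber $f$ of modes 1, 2 and 3 an independent variable $x_f$ from Lemma 5 with parameters $(\epsilon/4,q)$. Thus $|x_f|\le\Lambda:=8q/\epsilon$. Let $\mathcal W(i)$ be the product of the three variables whose fibers pass through $i$. With an independent uniform sign $\xi$, set
$$\mathcal T^*=\xi\varphi\mathbf 1,\qquad\mathcal S^*=\xi\varphi(\mathcal W-\mathbf 1).$$

The tensor $\mathcal S^*$ is supported on the fibers with $x_f\ne1$. By Chernoff's bound, their number exceeds $\epsilon d^{K-1}$ with probability $\pi_0\le e^{-c\epsilon d^2}$. Our prior is this law conditioned on the complementary event. Under it, more than half of the entries of $\mathcal T^*+\mathcal S^*$ equal $\xi\varphi$. So Lemma 2 applies to $X=\xi\mu\mathcal W$, where $\mu=\varphi/\sigma$.

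We first study the cumulants $\kappa_\alpha$ of the unconditioned law.

**Which cumulants survive.** The *labels* of a multiset of positions are the distinct pairs $(k,i_k)$ that occur in it. We claim that
$$\kappa_\alpha\ne0\ \Longrightarrow\ \alpha\text{ has at most }(\tfrac12+\eta)|\alpha|\text{ labels}.\tag{8}$$
Let $\Phi(v)=\log\mathbb Ee^{\mu\langle v,\mathcal W\rangle}$. Near $v=0$,
$$\sum_\alpha\kappa_\alpha\frac{v^\alpha}{\alpha!}=\frac{\mathbb E\,\xi e^{\langle v,X\rangle}}{\mathbb E\,e^{\langle v,X\rangle}}=\tanh\frac{\Phi(v)-\Phi(-v)}2.$$
So if $\kappa_\alpha\ne0$, then $\alpha$ is a sum of multisets $\gamma$, each of odd size and each with a nonzero joint cumulant of $(\mathcal W(i))_{i\in\gamma}$. It suffices to prove the label bound for one such $\gamma$. Let $n=|\gamma|$.

A joint cumulant vanishes if its variables split into two independent groups. Hence $\gamma$ is connected through shared fibers of modes 1, 2 and 3. In particular, its indices in modes $4,\dots,K$ are constant. View each element of $\gamma$ as a triangle with vertices $(1,i_1),(2,i_2),(3,i_3)$. Its three sides correspond to its three fibers.

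Suppose some fiber is used an odd number of times, and that this number is at most $q$. Then every partition of $\gamma$ has a block with the same property. That block has zero moment, so the cumulant would vanish. Therefore every fiber of odd multiplicity has multiplicity greater than $q$. If there are $o$ such fibers, then $o\le3n/q$. Since $n$ is odd, some mode-1 fiber has odd multiplicity, and so $n>q$.

For each fiber, pair up the corresponding sides, leaving one unpaired if their number is odd. Glue each pair so that the labels match. The result is a disjoint union of, say, $g$ connected compact surfaces, possibly with boundary. It has $n$ faces and $(3n+o)/2$ edges. Each component has Euler characteristic at most 2, so there are at most $2g+(n+o)/2$ vertices.

Since $\gamma$ is connected, the components can be ordered so that each one after the first shares a fiber, and hence two labels, with an earlier one. The number of labels of $\gamma$ is therefore at most
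$$2+\frac{n+o}2+(K-3)\le\frac n2+\frac{(K+1)n}q\le\Big(\frac12+\eta\Big)n.$$
This proves (8).

**Summing the cumulants.** Let $|\alpha|=n\ge1$. A joint cumulant of $n+1$ variables is a sum over partitions $\pi$ of products of $|\pi|$ moments, with coefficients $\pm(|\pi|-1)!$. Since $\sum_\pi|\pi|!\le(n+1)^{n+1}\le(2n)^{2n}$,
$$|\kappa_\alpha|\le U_n:=(4n^2\mu\Lambda^3)^n.$$
Conditioning changes each moment by at most $2\pi_0$ times its uniform bound. The cumulants $\tilde\kappa_\alpha$ of our prior thus satisfy $|\tilde\kappa_\alpha-\kappa_\alpha|\le2\pi_0U_n$, and $\tilde\kappa_\emptyset=\mathbb E\xi=0$.

At most $d^{(1/2+\eta)n}n^{Kn}$ multisets of size $n$ obey the bound in (8): list the values used, and assign one of them to each of the $Kn$ indices. Let $L=d^{\eta/(2K+8)}$, and recall that $\mu^2\le d^{-1/2-2\eta}$. Then
$$\sum_{|\alpha|\le L}\tilde\kappa_\alpha^2\le2\sum_{1\le n\le L}\big(16\Lambda^6L^{K+4}d^{-\eta}\big)^n+8\pi_0^2\sum_{1\le n\le L}D^nU_n^2.$$
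The first term is $O(d^{-\eta/2})$. The second is at most $e^{-2c\epsilon d^2+O(L\log d)}$. Both tend to zero.

Apply Lemma 2 to each entry of $\hat{\mathcal T}/\varphi$ and sum over the $D$ entries. This gives $\mathbb E\|\Delta\mathcal T\|^2\ge(1-o(1))\varphi^2D$. ∎
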